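\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\Prob}{{\mathsf P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\SINE}{{\mathscr S}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\Bcl}{{\mathcal B}}
\newcommand{\Hcl}{{\mathcal H}}
\newcommand{\Norm}{{\mathcal N}}
\newcommand{\tail}{{\mathrm{tail}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Gaussian approximation and atoms for the sine process]
{Optimal Gaussian Approximation\\ and the Size of Atoms\\
for Additive Functionals of the Sine Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real functions in $\dot H_{1/2}$ with bounded Hilbert transform and Nikolskii smoothness $s>1/2$, we find the worst-case Kolmogorov--Smirnov distance from an additive functional of the sine process, rescaled by $R$, to the nearest Gaussian law. Its order is $R^{-(2s-1)/(2-2s)}$ for $s\le 2/3$, $R^{3/2-3s}$ for $2/3\le s<3/2$, $R^{-3}\log R$ for $s=3/2$, and $R^{-2s}$ for $s>3/2$. The first regime is caused by atoms, whose maximal size in the corresponding Sobolev classes is also found (on the logarithmic scale for $s\ge1$). If the derivative is square-integrable, the same upper rates hold in total variation. Below this regularity the law can be purely atomic.
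\end{abstract}

\maketitle

Let $X$ be a random configuration of the sine process. Its correlation kernel
\[
\SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}
\]
defines the projection $\SINE$ in $L_2(\R)$ onto the functions with spectrum in $[-1/2,1/2]$; our Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi ix\xi}\,dx$. Put $\|f\|_s^2=\int|\xi|^{2s}|\widehat f|^2\,d\xi$, and let $\dot H_{1/2}$ be the completion of $C_c^\infty(\R)$ in $\|\cdot\|_{1/2}$. Its elements are functions modulo constants. We have
\begin{equation}\label{eq:diff}
\begin{aligned}
\|f\|_{1/2}^2&=\frac1{4\pi^2}\iint\frac{|f(x)-f(y)|^2}{(x-y)^2}\,dx\,dy,\\
\V(f):=\int\min(1,|\xi|)|\widehat f|^2\,d\xi&=\frac12\iint|f(x)-f(y)|^2\SINE(x,y)^2\,dx\,dy.
\end{aligned}
\end{equation}
The centred additive functional $\Sb_f=\sum_{x\in X}f(x)-\int f$ has variance $\V(f)$, and so is defined by continuity on $\dot H_{1/2}$. Write
\[
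f_R=f(\cdot/R),\qquad Y_R=\Sb_{f_R},\qquad \sigma_R^2=\V(f_R).
\]
Let $\mathring f$ be the function with Fourier transform $-\operatorname{sgn}(\xi)\widehat f(\xi)$, a multiple of the Hilbert transform of $f$.

For real $f$ with $\|f\|_{1/2}=1$, Soshnikov's Central Limit Theorem \cite{Sosh,Buf} says that $Y_R$ converges in law to $\Norm(0,1)$. Bufetov \cite{Buf,BufExc} bounded the Kolmogorov--Smirnov distance $d_{KS}$ to the limit by $c/\log R$ when $\|f\|_1$ and $\|\mathring f\|_\infty$ are finite. In \cite{Buf} he also obtained the bound $c/R$ for a class of functions holomorphic in a strip. We ask how close to Gaussian the law of $Y_R$ really is. An error caused by $\sigma_R^2\ne1$ disappears after renormalization, so our lower bounds are proved against \emph{all} Gaussian laws. Set
\[
d_G(Y)=\inf_{\mu\in\R,\ \tau>0}d_{KS}\bigl(Y,\Norm(\mu,\tau^2)\bigr).
\]

Smoothness will be measured by $\|f\|_s$ or by the Nikolskii seminorm
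\[
[f]_s=\sup_{\Lambda>0}\Lambda^s\Bigl(\int_{|\xi|>\Lambda}|\widehat f|^2\,d\xi\Bigr)^{1/2}\le\|f\|_s .
\]
For $s>1/2$ and $M\ge1$, let $\Bcl_s(M)$ consist of the real $f\in\dot H_{1/2}$ with
\[
\|f\|_{1/2}=1,\qquad \|\mathring f\|_\infty\le M,\qquad [f]_s\le M,
\]
and let $\Hcl_s(M)$ be the subclass on which $\|f\|_s\le M$. Both families decrease as $s$ grows. Up to normalization, $\Hcl_1(M)$ is the class in Bufetov's logarithmic bound. For $s<1$ put $\theta=\theta(s)=(2s-1)/(2-2s)$, and define
\[
\rho_s(R)=\begin{cases}
R^{-\theta},&1/2<s\le2/3,\\
R^{3/2-3s},&2/3\le s<3/2,\\
R^{-3}\log R,&s=3/2,\\
R^{-2s},&s>3/2.
\end{cases}
\]

\begin{Theorem}\label{thm:gauss}
Let $s>1/2$.
\begin{enumerate}
\item For all $f\in\Bcl_s(M)$ and $R\ge2$,
\[
d_{KS}\bigl(Y_R,\Norm(0,\sigma_R^2)\bigr)\le C(s,M)\,\rho_s(R).
\]
\item There exist $M$, $c>0$ and a single $f\in\Bcl_s(M)$ such that $d_G(Y_R)\ge c\rho_s(R)$ for all large $R$.
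\item For every sufficiently large $M$, the supremum of $d_G(Y_R)$ over $\Hcl_1(M)$ has exact order $R^{-3/2}$ as $R\to\infty$.
\end{enumerate}
\end{Theorem}

For example, the proof gives $d_G(Y_R)\asymp R^{-3}\log R$ for $f(x)=e^{-|x|}$. The exponent of $\rho_s$ is continuous in $s$, and $\|f\|_s<\infty$ on $\Bcl_{s'}(M)$ for $s'>s$. The exponent is therefore optimal for Sobolev functions as well, even if the constant may depend on $f$.

For $s\ge 2/3$ the lower bound comes from the third cumulant. For $s<2/3$ there is a larger obstruction: $Y_R$ can lie in an arithmetic progression with probability at least $1/2$. This limits approximation by any continuous distribution function, including Edgeworth corrections. The next theorem measures this obstruction at every smoothness.

\begin{Theorem}\label{thm:atoms}
Fix $s>1/2$ and a sufficiently large $M$, and let $q_s(R)$ be the supremum of $\Prob(Y_R=y)$ over $y\in\R$ and $f\in\Hcl_s(M)$. As $R\to\infty$, we have $q_s(R)\asymp R^{-\theta}$ if $s<1$, while
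\[
\log\frac1{q_s(R)}\asymp\begin{cases}
R,&s=1,\\ R\log R,&1<s<3/2,\\ R^2,&s\ge3/2.
\end{cases}
\]
\end{Theorem}

The exponent $\theta$ blows up at $s=1$. This is also the smoothness at which $d_{KS}$ can be replaced by the total variation distance.

\begin{Theorem}\label{thm:tv}
If $s\ge1$, $f\in\Bcl_s(M)$ and $\|f\|_1<\infty$, then for $R\ge2$
\[
d_{TV}\bigl(Y_R,\Norm(0,\sigma_R^2)\bigr)\le C(s,f)\,\rho_s(R).
\]
On the other hand, there is a nonzero real continuous compactly supported $f$, with $\|f\|_s<\infty$ for all $0\le s<1$, such that the law of $Y_R$ is purely atomic for every $R$.
\end{Theorem}

Since $0\le1-\sigma_R^2\le CR^{1-2s}$ on $\Bcl_s(M)$, the distance to $\Norm(0,1)$ itself, in either metric, is $O(1/R)$ for $f\in\Hcl_1(M)$. For the holomorphic functions of \cite{Buf} it decays faster than any power of $R$; we do not determine the exact rate for that class.

The proofs start from Bufetov's continuous version of the Borodin--Okounkov--Geronimo--Case formula \cite{BO,GC}; see also \cite{BC}. In our normalization it reads as follows.

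\begin{Proposition}[{\cite[Theorem 1]{BufExp}}]\label{prop:BO}
Let $g\in\dot H_{1/2}$ be complex-valued with $\mathring g\in L_\infty$. Put $b=e^{\mathring g}$, and let $K$ be the operator on $L_2(1,\infty)$ with kernel $\int_0^\infty\widehat b(x+z)\widehat{b^{-1}}(-z-y)\,dz$. Then
\[
\E e^{\Sb_g}=\exp\Bigl(\int_0^\infty\xi\,\widehat g(\xi)\widehat g(-\xi)\,d\xi\Bigr)\det(1-K).
\]
\end{Proposition}

Write $\|a\|_\tail^2=\int_{|\xi|>1}|\xi||\widehat a|^2\,d\xi$. As $K$ is a product of two Hilbert--Schmidt operators, its trace norm and trace satisfy
\begin{equation}\label{eq:K}
\|K\|_{\tr}\le\|b\|_\tail\|b^{-1}\|_\tail,\qquad
\tr K=\int_1^\infty(\xi-1)\widehat b(\xi)\widehat{b^{-1}}(-\xi)\,d\xi .
\end{equation}
For real $g\in C_c^\infty$ we have $|b|=1$ and $0\le K\le1$. Fatou's lemma then gives
\begin{equation}\label{eq:subg}
\E e^{\Sb_g}\le e^{\|g\|_{1/2}^2/2}\qquad\text{for all real }g\in\dot H_{1/2}.
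\end{equation}
By uniform integrability, $g\mapsto\E e^{\lambda\Sb_g}$ is continuous on $\dot H_{1/2}$ for each $\lambda\in\mathbb C$.

From now on $R$ is large, and the positive constants $c,C$ depend only on $s,M$ unless stated otherwise. Put
\[
\varepsilon=R^{1/2-s},\qquad
\omega=\begin{cases}\varepsilon,&s<3/2,\\R^{-1}\log R,&s=3/2,\\R^{-1},&s>3/2,\end{cases}
\qquad \kappa=\varepsilon^2\omega .
\]
Then $[f_R]_s=\varepsilon[f]_s$, $\varepsilon\le\omega$ and $R^{-2s}\le\kappa\le\rho_s(R)$, with $\kappa=\rho_s(R)$ for $s\ge2/3$. Dyadic summation gives
\begin{equation}\label{eq:dyadic}
\int_{|\xi|>\Lambda}|\xi|^{2r}|\widehat a|^2\,d\xi\le C_r\Lambda^{2r-2s}[a]_s^2,\qquad 0\le r<s.
\end{equation}
For $0<s<1$ we use the standard relations
\begin{equation}\label{eq:moduli}
[a]_s\asymp\sup_y\frac{\|a(\cdot+y)-a\|_{L_2}}{|y|^s},\qquad
\|a\|_s^2=c_s\int\frac{\|a(\cdot+y)-a\|_{L_2}^2}{|y|^{1+2s}}\,dy .
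\end{equation}

Let $\Pi_\Lambda$ be the de la Vall\'ee Poussin multiplier. Its symbol is $1$ on $[-\Lambda,\Lambda]$, zero outside $[-2\Lambda,2\Lambda]$ and linear in between, and its norm on $L_\infty$ is at most $3$. With $\Pi=\Pi_{\Lambda/4}$, the first term in
\[
ab=\Pi a\,\Pi b+(a-\Pi a)b+\Pi a\,(b-\Pi b)
\]
has spectrum in $[-\Lambda,\Lambda]$. Hence $[ab]_s\le4^s(\|b\|_\infty[a]_s+3\|a\|_\infty[b]_s)$, and by induction $[h^n]_s\le(4^{s+1}\|h\|_\infty)^{n-1}[h]_s$. Summing the exponential series, and using \eqref{eq:diff} for the second inequality, we get
\begin{equation}\label{eq:exp}
[e^h]_s\le e^{C\|h\|_\infty}[h]_s,\qquad \|e^h\|_{1/2}\le e^{\|h\|_\infty}\|h\|_{1/2}.
\end{equation}

We first estimate $\varphi(t)=\E e^{itY_R}$ for $|t|\le\log^2R$.

\begin{Proposition}\label{prop:low}
There is $c_0=c_0(s,M)>0$ such that, for $f\in\Bcl_s(M)$, $\ell=c_0\log R$ and every $m$,
\begin{align}
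|\varphi(t)-e^{-\sigma_R^2t^2/2}|&\le C\kappa|t|^3e^{C|t|}|e^{-t^2/2}|,&&t\in\mathbb C,\ |t|\le\ell+2,\label{eq:low}\\
|\varphi(t)|&\le C_mR^{-m},&&t\in\R,\ \ell\le|t|\le\log^2R.\label{eq:mid}
\end{align}
\end{Proposition}

\begin{proof}
The functions $(\Pi_n-\Pi_{1/n})f$ converge to $f$ in $\dot H_{1/2}$ and, after normalization, lie in $\Bcl_s(7M)$ for large $n$. We may thus assume that $\widehat f$ has compact support in $\R\setminus\{0\}$. This justifies the manipulations below.

Apply Proposition~\ref{prop:BO} to $\lambda f_R$ with $\lambda=it$. Put $h=\lambda\mathring f_R$, $b=e^h$ and $A=C|\lambda|e^{C|\lambda|}$. By \eqref{eq:exp}, each $a\in\{h,b,b^{-1}\}$ satisfies $\|a\|_{1/2}\le A$ and $[a]_s\le A\varepsilon$. Split $a=a_0+a_1$, where $\widehat a_1=\widehat a\chi_{\{|\xi|>1/2\}}$. Fix $r\in(1/2,s)$, and let $H_r$ be the inhomogeneous Sobolev space. Then
\begin{equation}\label{eq:split}
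\|a_1\|_{H_r}\le CA\varepsilon,\qquad\int_{|\xi|\le1/2}|\xi||\widehat a|\,d\xi\le CA\omega .
\end{equation}
The first bound is \eqref{eq:dyadic}. For the second, the block $\Lambda<|\xi|\le2\Lambda$ contributes at most $CA\min(\Lambda,\varepsilon\Lambda^{3/2-s})$ by the Cauchy--Schwarz inequality. Sum over dyadic $\Lambda$, using the first entry of the minimum when $\Lambda\le1/R$.

A function in $H_r$ is a pointwise multiplier of $L_2$ and of $H_r$, hence of $H_{\pm1/2}$ by interpolation and duality. The same argument, with $H_1$ in place of $H_r$, applies to a bounded Lipschitz function. So on $H_{\pm1/2}$ multiplication by $b_1$ has norm at most $CA\varepsilon$, and multiplication by $b^{\pm1}$ has norm at most $Ce^{C|\lambda|}$.

Let $D=(2\pi i)^{-1}d/dx$, let $J$ be the Fourier multiplier with symbol $j(\xi)=(\xi-1)_+/\xi^2$, and put $Q(u,v)=\int(Ju)v\,dx$. Then
\[
|Q(u,v)|\le|u|_*|v|_*,\qquad\text{where}\quad|u|_*^2=\int_{|\xi|>1}|\widehat u|^2\,\frac{d\xi}{|\xi|}.
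\]
Set $\Delta=1-\sigma_R^2=\int(|\xi|-1)_+|\widehat{f_R}|^2\,d\xi\le C\varepsilon^2$. From \eqref{eq:K} and $Db^{\pm1}=\pm b^{\pm1}Dh$ we obtain
\[
\tr K=Q(bDh,b^{-1}Dh),\qquad\text{whereas}\qquad Q(Dh_1,Dh_1)=\lambda^2\Delta/2 .
\]
We compare these expressions in two steps.

First, $|b^{\pm1}Dh|_*=\|b^{\pm1}\|_\tail\le CA\varepsilon$. The product $(b^{\pm1})_0Dh_0$ has spectrum in $[-1,1]$, so
\[
|b^{\pm1}Dh_0|_*\le\|(b^{\pm1})_1\|_{L_2}\|Dh_0\|_\infty\le CA^2\varepsilon\omega .
\]
Replacing $Dh$ by $Dh_1$ in $\tr K$ therefore costs at most $C(A^3+A^4)\kappa$.

Second,
\[
Q(bDh_1,b^{-1}Dh_1)-Q(Dh_1,Dh_1)=\int\bigl([J,b]Dh_1\bigr)\,b^{-1}Dh_1\,dx .
\]
We claim that $[J,b]\colon H_{-1/2}\to H_{1/2}$ has norm at most $CA\omega$. Since $J$ is bounded between these spaces, $[J,b_1]$ has norm at most $CA\varepsilon$. In Fourier variables, $[J,b_0]$ has the kernel $(j(\xi)-j(\eta))\widehat b(\xi-\eta)$, restricted to $|\xi-\eta|\le1/2$. On that set
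\[
|j(\xi)-j(\eta)|\le C|\xi-\eta|(1+|\xi|)^{-1/2}(1+|\eta|)^{-1/2}.
\]
Young's inequality and \eqref{eq:split} prove the claim. Since $\|Dh_1\|_{H_{-1/2}}\le CA\varepsilon$, the two steps give
\[
|\tr K-\lambda^2\Delta/2|\le C\kappa|\lambda|^3e^{C|\lambda|}.
\]

If $c_0$ is small, then $\|K\|_{\tr}\le CA^2\varepsilon^2\le1$ for $|\lambda|\le\ell+2$. Consequently
\[
|\det(1-K)-1+\tr K|\le CA^4\varepsilon^4,\qquad
|e^{-\lambda^2\Delta/2}-1+\lambda^2\Delta/2|\le C|\lambda|^4\varepsilon^4 .
\]
As $\varphi(t)=e^{-t^2/2}\det(1-K)$ and $\varepsilon^4\le\kappa$, this proves \eqref{eq:low}.

For \eqref{eq:mid} write $f_R=g+k$ with $g=\Pi_{R^{-1/2}}f_R$. Then $\|\mathring g\|_\infty,\|\mathring k\|_\infty\le4M$, and $\|k\|_{1/2}^2\le C\varepsilon$ by \eqref{eq:dyadic}. The function $\mathring g$ is entire of exponential type at most $4\pi R^{-1/2}$. On each horizontal line in the strip $|\operatorname{Im}z|\le R^{1/2}$, its supremum and the $L_2$-norm of its derivative are at most $C$. As in the holomorphic case of \cite{Buf}, the Paley--Wiener theorem gives
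\[
\|e^{\pm it\mathring g}\|_\tail\le e^{C|t|-\sqrt R}\le1,\qquad \ell\le|t|\le\log^2R .
\]
By \eqref{eq:diff}, $\|e^{\pm it\mathring g}(e^{\pm z\mathring k}-1)\|_{1/2}\le|z|e^{C_1|t|}$ for $|z|\le1$.

Now apply Proposition~\ref{prop:BO} to $F(z)=\E\exp(it\Sb_g+z\Sb_k)$. For $|z|\le e^{-C_1|t|}$ we have $\|K\|_{\tr}\le4$, and so $|F(z)|\le Ce^{-t^2/4}$. Expand $e^{it\Sb_k}$ by Taylor's formula. Cauchy's inequalities bound the terms and \eqref{eq:subg} bounds the remainder:
\begin{align*}
|\varphi(t)|&\le\sum_{p<n}\frac{|t|^p|F^{(p)}(0)|}{p!}+\frac{|t|^n\E|\Sb_k|^n}{n!}\\
&\le C_n|t|^n\bigl(e^{nC_1|t|-t^2/4}+\varepsilon^{n/2}\bigr).
\end{align*}
A large fixed $n$ yields \eqref{eq:mid}.
\end{proof}

For larger $t$ we estimate the determinant through its singular values. Let $\Omega_E$ denote the event $X\cap E\ne\varnothing$.

\begin{Proposition}\label{prop:sing}
Let $g\in\dot H_{1/2}$ be real and $u=e^{ig}$. Then $|\E e^{i\Sb_g}|\le e^{-\V(u)/2}$. Moreover, for a Borel set $E\subset[-a,a]$ and $I(x)=\int_{E\cap[-a,x]}u$,
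\[
\bigl|\E(e^{i\Sb_g};\Omega_E)\bigr|\le2e^{-\V(u)/4}\Bigl(|I(a)|+2\pi\int_{-a}^a|I(x)|\,dx\Bigr).
\]
\end{Proposition}

\begin{proof}
By \eqref{eq:diff}, both $\V(e^{ig})$ and $\|e^{ig}\|_{1/2}$ are continuous in $g\in\dot H_{1/2}$. Convergence in $\dot H_{1/2}$ also implies local $L_2$-convergence modulo constants. So we may take $g\in C_c^\infty$.

For $z\in[0,1]$ put $v=u\,(1-(1-z)\chi_E)$, and consider the contraction $W_z=\SINE v\SINE$ on the range of $\SINE$. The operator $W_z-1$ is of trace class, and $\det W_z=\E\prod_{x\in X}v(x)$. The singular values $s_n$ of $W_z$ satisfy
\[
\sum_n(1-s_n^2)=\int(1-|v|^2)+\|(1-\SINE)v\SINE\|_{HS}^2=\int(1-|v|^2)+\V(v).
\]
Since $|\det W_z|=\prod s_n$ and $s_n\le e^{-(1-s_n^2)/2}$, the case $z=1$ gives the first assertion.

For every $z$ the sum is at least $\V(u)/2$, because $\V(u)\le2\V(v)+2\|u-v\|_{L_2}^2$ and $|u-v|^2\le1-|v|^2$. If $W_z$ is invertible, $|\det W_z|\,\|W_z^{-1}\|$ is the product of all singular values but the smallest. Hence
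\[
\Bigl|\frac d{dz}\det W_z\Bigr|\le e^{1/2}e^{-\V(u)/4}\|\SINE u\chi_E\SINE\|_{\tr}.
\]
The determinant is entire in $z$, so this holds on all of $[0,1]$. Also $|\det W_1-\det W_0|=|\E(e^{i\Sb_g};\Omega_E)|$.

Finally, $\SINE u\chi_E\SINE=\int_{-a}^aP_x\,dI(x)$, where $P_x$ is the projection onto the unit vector $\SINE(\cdot,x)$. Integrate by parts and use $\|dP_x/dx\|_{\tr}\le2\pi$.
\end{proof}

We thus need lower bounds for $\psi(t)=\V(e^{itf_R})$.

\begin{Proposition}\label{prop:psi}
If $f\in\Hcl_1(M)$, then $\psi(t)\ge c\min(|t|,R)$ for $|t|\ge1$. If $f\in\Bcl_s(M)$ with $s<1$, and $T=R^\theta$, then
\[
\psi(t)\ge c\min\bigl(|t|,(T/|t|)^{1/\theta}\bigr)\quad\text{for }|t|\ge1,
\qquad\int_{-T}^Te^{-\psi(t)/4}\,dt\le C .
\]
\end{Proposition}

\begin{proof}
For real $g\in C_c^\infty$ and $u=e^{ig}$ we have $Dg=\bar uDu$. Therefore
\[
\Bigl|\int|\xi|\,\widehat g\,\overline{\widehat{f_R}}\,d\xi\Bigr|
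=\Bigl|\int Du\cdot\bar u\mathring f_R\,dx\Bigr|
\le\|u\|_{1/2}\bigl(M\|u\|_{1/2}+1\bigr).
\]
Let $g\to tf_R$. The left side tends to $|t|$, so $u=e^{itf_R}$ satisfies $\|u\|_{1/2}^2\ge|t|/(4M)$ for $|t|\ge1$.

We also have $[u]_s\le C|t|\varepsilon$. This follows from \eqref{eq:moduli} if $s<1$, and from the chain rule for $\Hcl_1(M)$, where $s=1$. By \eqref{eq:dyadic}, for $\Lambda\ge1$,
\[
|t|/(4M)\le\Lambda\psi(t)+Ct^2(\Lambda R)^{1-2s}.
\]
Choose $\Lambda=\max(1,C'|t|^{1/(2s-1)}/R)$ with $C'$ large. Then $\psi(t)\ge c|t|/\Lambda$, which gives both pointwise bounds.

By \eqref{eq:diff}, $\sqrt\psi$ is even and subadditive. If $k\ge1$ and $\psi(t),\psi(t')\le k$, then $\psi(t-t')\le4k$. So either $|t-t'|\le Ck$ or $|t-t'|\ge cTk^{-\theta}$. Cut $[-T,T]$ into at most $Ck^\theta$ intervals shorter than $cTk^{-\theta}$. The set $\{\psi\le k\}$ has measure at most $Ck$ in each of them. The integral is thus at most $C\sum_{k\ge1}k^{1+\theta}e^{-k/4}$.
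\end{proof}

Call a bounded Borel set $E$ \emph{regular} if the image under $f$ of Lebesgue measure on $E$ has a bounded density.

\begin{Corollary}\label{cor:ac}
Let $f\in\Hcl_1(M)$. Up to a null set, $U=\{f'\ne0\}$ is a countable union of regular sets. For a regular set $E$,
\[
\bigl|\E(e^{itY_R};\Omega_{RE})\bigr|\le e^{-\psi(t)/4}\,\Gamma(t),\qquad\text{where}\quad\|\Gamma\|_{L_2}\le C(f,E)R^2 .
\]
The law of $Y_R$ on the event $\Omega_{RU}$ is absolutely continuous.
\end{Corollary}

\begin{proof}
By the area formula, the image of Lebesgue measure on $U_n=U\cap[-n,n]$ has a density $p_n$. The sets $\{x\in U_n: p_n(f(x))\le k\}$ are regular and cover almost all of $U$.

Apply Proposition~\ref{prop:sing} to $tf_R$ and $RE$. As a function of $t$, each $I(x)$ is the Fourier transform of a density whose supremum and integral are at most $C(f,E)R$. The Plancherel theorem and Minkowski's inequality give the bound on $\Gamma$. In particular, the law of $Y_R$ on $\Omega_{RE}$ has a density in $L_2$. Taking a countable union gives the last assertion.
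\end{proof}

The examples use two elementary facts. First,
\[
\|\mathring f\|_\infty\le\|\widehat f\|_{L_1}\le C(\|f\|_{L_2}+[f]_s).
\]
Second, suppose that a centred variable $Y$ of variance at most $1$ lies with probability $p$ in an arithmetic progression of step $\delta\le1$. Chebyshev's inequality gives $\Prob(|Y|>\sqrt{2/p})\le p/2$, whence
\begin{equation}\label{eq:lattice}
\max_y\Prob(Y=y)\ge p^{3/2}\delta/8 .
\end{equation}
The Kolmogorov--Smirnov distance from $Y$ to any atomless law is at least half of this.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
If $s<1$, take $T=R^{\theta(s)}$. If $s\ge1$, take $T=R^{\theta(s')}$, where $s'<1$ and $\theta(s')\ge2s$, and use Proposition~\ref{prop:psi} with $s'$. In both cases $1/T\le\rho_s(R)$. Since $\sigma_R^2\ge1/2$, Esseen's inequality \cite[XVI.3]{Feller} gives
\[
d_{KS}\bigl(Y_R,\Norm(0,\sigma_R^2)\bigr)\le\int_{-T}^T\frac{|\varphi(t)-e^{-\sigma_R^2t^2/2}|}{|t|}\,dt+\frac CT .
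\]
By Proposition~\ref{prop:low}, the range $|t|\le\log^2R$ contributes at most $C\kappa$. The Gaussian term outside this range also contributes at most $C\kappa$. For $\log^2R\le|t|\le T$, Proposition~\ref{prop:psi} gives $e^{-\psi(t)/4}/|t|\le C/T$. By Proposition~\ref{prop:sing},
\[
\int_{\log^2R\le|t|\le T}\frac{|\varphi(t)|}{|t|}\,dt\le\frac CT\int_{-T}^Te^{-\psi/4}\,dt\le\frac CT .
\]
This proves (1).

\emph{The lower bound for $s\le2/3$.} Put $\alpha=2s-1$. Consider the symmetric Cantor set in $[0,1]$ whose $n$th generation consists of $2^n$ intervals of length $2^{-n/\alpha}$. Let $F$ be its Cantor function, and put $g(x)=F((1-|x|)_+)$. This function is $\alpha$-H\"older and has total variation $2$. Hence
\begin{equation}\label{eq:cantor}
\|g(\cdot+y)-g\|_{L_2}^2\le C|y|^{1+\alpha},
\end{equation}
and $f=g/\|g\|_{1/2}$ lies in some $\Bcl_s(M)$.

Outside a set of measure $2R\,2^{-n/\theta}$, the function $g_R$ takes values in $2^{-n}\mathbb Z$. Choose the least $n$ for which this measure is at most $1/2$, so that $2^n\asymp R^\theta$. With probability at least $1/2$ the exceptional set contains no particle. Now \eqref{eq:lattice} gives $d_G(Y_R)\ge cR^{-\theta}$.

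\emph{The lower bound for $s\ge2/3$.} For real $g$ with $g,\widehat g\in L_1$, the determinantal cumulant formula (see \cite{Sosh}) reads
\[
\E\Sb_g^3=\tr\bigl(\SINE g^3\SINE-3\SINE g^2\SINE g\SINE+2(\SINE g\SINE)^3\bigr).
\]
In Fourier variables this is the integral of $\prod_n\widehat g(\xi_n)$ over $\xi_1+\xi_2+\xi_3=0$ with weight $1-\sum_n(1-|\xi_n|)_++2(1-\max_n|\xi_n|)_+$. If $\widehat g\ge0$, it equals
\[
6\iint_{a,b>0}\bigl(\min(a,1)+\min(b,1)-\min(a+b,1)\bigr)\,\widehat g(a)\widehat g(b)\widehat g(a+b)\,da\,db .
\]
The weight is nonnegative, and it equals $a$ for $0<a<1<b<2$.

Take the Bessel potential $f$ with $\widehat f(\xi)=c(1+4\pi^2\xi^2)^{-(2s+1)/4}$. It lies in some $\Bcl_s(M)$, and for $s=3/2$ it is a multiple of $e^{-|x|}$. Since $\widehat{f_R}\ge c\varepsilon$ on $[1,3]$,
\[
\E Y_R^3\ge c\varepsilon^2\int_0^1aR(1+Ra)^{-s-1/2}\,da\ge c\kappa .
\]
For (3), take instead $\widehat f$ proportional to $e^{-\xi^2}+R^{-3/2}e^{-\xi^2/R^2}$. These functions lie in one class $\Hcl_1(M)$, and $\widehat{f_R}\ge cR^{-1/2}$ on $[0,3]$. Again $\E Y_R^3\ge c\kappa$.

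It remains to show that $\E Y_R^3\ge c\kappa$ forces $d_G(Y_R)\ge c'\kappa$. Suppose that $d_{KS}(Y_R,\Norm(\mu_R,\tau_R^2))=o(\kappa)$ along a sequence $R\to\infty$. By (1), the laws $\Norm(\mu_R,\tau_R^2)$ and $\Norm(0,\sigma_R^2)$ are at distance $O(\kappa)$. Comparing their distribution functions at $0$ and $1$ gives $\mu_R=O(\kappa)$ and $\tau_R^2-\sigma_R^2=O(\kappa)$.

Pass to a subsequence on which $\mu_R/\kappa\to\beta_1$ and $(\tau_R^2-\sigma_R^2)/\kappa\to\beta_2$. By \eqref{eq:low} and Montel's theorem, we may also assume that
\[
\kappa^{-1}\bigl(\varphi(t)-e^{-\sigma_R^2t^2/2}\bigr)\to\Phi(t)
\]
locally uniformly in $\mathbb C$. Here $\Phi(t)=O(t^3)$ at zero, and $\Phi'''(0)\ne0$. Integration by parts against the distribution functions shows that $\kappa^{-1}(\varphi(t)-e^{i\mu_Rt-\tau_R^2t^2/2})\to0$ as a distribution on $\R$. Therefore
\[
\Phi(t)=(i\beta_1t-\beta_2t^2/2)e^{-t^2/2}.
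\]
Since $\Phi(t)=O(t^3)$, we get $\beta_1=\beta_2=0$. Then $\Phi=0$, a contradiction.
\end{proof}

The dependence of the constant in (1) on $\|\mathring f\|_\infty$ cannot be dropped, already for $s=1$. Let $g$ be the trapezoid equal to $1$ on $[0,a]$ and to $0$ outside $[-1/4,a+1/4]$. Since $\|g\|_{1/2}\to\infty$ as $a\to\infty$, we can arrange $\|g\|_{1/2}=\sqrt R$. Then $f=R^{-1/2}g(R\,\cdot)$ has $\|f\|_{1/2}=1$ and $\|f\|_1\le1$, but \eqref{eq:lattice} gives $d_G(Y_R)\ge cR^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
\emph{Upper bounds.} For $s<1$ and $T=R^\theta$, positivity of the Fej\'er kernel and Propositions~\ref{prop:sing} and~\ref{prop:psi} give
\[
\Prob(Y_R=y)\le\frac1T\int_{-T}^T|\varphi(t)|\,dt\le\frac CT .
\]

Let $s\ge1$. The classes are nested, so we may assume $s\le3/2$. By Corollary~\ref{cor:ac} it suffices to bound the probability $p$ that $RU$ contains no particle. We have $\int Df\cdot(\Pi_n-\Pi_{1/n})\mathring f\,dx\to1$, and the second factor is bounded by $6M$. Thus $\int|f'|\ge1/M$.

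With $B=8\pi^2M^3$ we have $\int(|f'|-B)_+\le\|f'\|_{L_2}^2/B\le1/(2M)$. For small $\delta>0$, the integrable function
\[
g=\min\bigl((|f'|-\delta)_+,B\bigr)
\]
therefore satisfies $\int g\ge1/(4M)$. It vanishes outside $U$, so for $\lambda>0$
\[
p\le e^{-\lambda R/(4M)}\,\E e^{-\lambda\Sb_{g_R}}.
\]
As $g$ is a $1$-Lipschitz function of $f'$ vanishing at zero, $\|g_R\|_{s-1}^2\le CR^{3-2s}$. For $s=3/2$, \eqref{eq:subg} with $\lambda=cR$ now gives $p\le e^{-cR^2}$.

For $1\le s<3/2$ write $g_R=h+k$ with $h=\Pi_1g_R$. Then $\|h\|_{1/2}^2+\|k\|_{L_2}^2\le CR^{3-2s}$ and $\|k\|_\infty\le4B$. The inequality $\det(1+Z)\le e^{\tr Z}$ for self-adjoint trace class $Z\ge-1$ gives
\[
\E e^{-2\lambda\Sb_k}\le\exp\int(e^{-2\lambda k}-1+2\lambda k)\,dx .
\]
Together with \eqref{eq:subg} for $h$ and the Cauchy--Schwarz inequality, this yields
\[
p\le\exp\bigl(-c\lambda R+C\lambda^2e^{C\lambda}R^{3-2s}\bigr).
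\]
Take for $\lambda$ a small constant if $s=1$, and a small multiple of $\log R$ if $s>1$.

\emph{Lower bounds.} For $s\ge3/2$ take any normalized real $f\in C_c^\infty$. The variable $Y_R$ is constant when the support of $f_R$ contains no particle. An interval of length $a$ is empty with probability $\exp(-(\pi^2/8+o(1))a^2)$ as $a\to\infty$ \cite{Widom}, which gives the bound.

Let $s<3/2$. For $0<w<1$, let $G$ be the continuous function equal to $n$ on $[n-w/2,n+w/2]$ for each $n\in\mathbb Z$, and linear in between. For an integer $N$ put
\[
F(x)=(1-|x|)_+,\qquad g=N^{-1}G(NF),\qquad v=g-F .
\]
The function $v$ is supported in $[-1,1]$, and
\[
\|v\|_\infty\le1/N,\qquad\|v'\|_{L_1}\le4,\qquad\|v'\|_{L_2}^2=2w/(1-w).
\]
We choose the parameters so that $\|v\|_s\le C$.
\begin{itemize}
\item If $s<1$, take $N=\lceil R^\theta\rceil$ and $1-w=1/(4R)$. Then
\[
\|v(\cdot+y)-v\|_{L_2}^2\le C\min(|y|/N,Ry^2),
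\]
and \eqref{eq:moduli} gives $\|v\|_s^2\le CN^{2s-2}R^{2s-1}\le C$.
\item If $s=1$, take $N=\lceil R\rceil$ and $w=1/2$.
\item If $1<s<3/2$, take $N=\lceil R\rceil$ and $w=N^{-(2s-2)/(3-2s)}$. The step function $v'$ is bounded by $1$ and has $O(N)$ jumps. So
\[
\|v'(\cdot+y)-v'\|_{L_2}^2\le C\min(N|y|,w),
\]
and $\|v\|_s^2\le CN^{2s-2}w^{3-2s}=C$.
\end{itemize}
In each case $\|v\|_{L_2}\to0$, so $\|v\|_{1/2}\to0$. Since $\|F\|_s<\infty$, the functions $f=g/\|g\|_{1/2}$ lie in $\Hcl_s(M)$ with $M$ depending only on $s$.

The function $g_R$ takes values in $N^{-1}\mathbb Z$ outside a set $E$ of measure $2R(1-w)$. If $s<1$, this set is empty of particles with probability at least $1/2$, and \eqref{eq:lattice} gives an atom of mass at least $c/N$.

If $s\ge1$, then $E$ is contained in a periodic set $E^*$ of density $1-w$ and period $R/N\le1$. All nonzero frequencies of $\chi_{E^*}$ have modulus at least $1$, so $\SINE\chi_{E^*}\SINE=(1-w)\SINE$. The eigenvalues $\lambda_n$ of $\SINE\chi_E\SINE$ thus lie in $[0,1-w]$, and their sum is $2R(1-w)$. By concavity of the logarithm,
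\[
\Prob(X\cap E=\varnothing)=\prod_n(1-\lambda_n)\ge\prod_nw^{\lambda_n/(1-w)}=w^{2R}.
\]
Now \eqref{eq:lattice} gives an atom of mass at least $cw^{3R}/N$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Constants may now depend on $f$. Enlarge $M$ so that $f\in\Hcl_1(M)$, and fix a regular set $E$ of positive measure. The event $\Omega_{RE}$ fails with probability $\det(1-\SINE\chi_{RE}\SINE)\le e^{-R|E|}$. Let $d$ be the density of $Y_R$ on this event minus the density of $\Norm(0,\sigma_R^2)$. It suffices to prove $\|d\|_{L_1}\le C\kappa$.

Write $\gamma(t)=e^{-\sigma_R^2t^2/2}$ and $\varphi_E(t)=\E(e^{itY_R};\Omega_{RE})$. Let $\zeta$ be the trapezoid equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-\ell-1,\ell+1]$. Define $d_0$ by $\int e^{itx}d_0(x)\,dx=\zeta(\varphi-\gamma)$. By \eqref{eq:low} and Cauchy's inequality for the derivative,
\[
\|d_0\|_{L_1}\le C\|\zeta(\varphi-\gamma)\|_{H_1}\le C\kappa .
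\]
For $|t|\le\log^2R$ the transform of $d-d_0$ is $(\varphi_E-\varphi)+(1-\zeta)(\varphi-\gamma)$. By \eqref{eq:mid} it is $O(R^{-m})$ for every $m$. For $|t|>\log^2R$ the transform is $\varphi_E-\gamma$. By Corollary~\ref{cor:ac} and Proposition~\ref{prop:psi}, its $L_2$-norm there is at most $CR^2e^{-c\log^2R}$.

Thus $\|d-d_0\|_{L_2}=O(R^{-m})$ for every $m$, and $\int_{-R}^R|d|\le C\kappa$. Finally, \eqref{eq:subg} gives $\int_{|x|>R}|d|\le4e^{-R^2/2}$.

For the second assertion take $f(x)=F((1-|x|)_+)$, where $F$ is the Cantor function of the symmetric Cantor set whose $n$th generation intervals have length $2^{-n}/(n+1)$. This function is $\alpha$-H\"older for every $\alpha<1$. So \eqref{eq:cantor} holds for $f$ with every such $\alpha$, and $\|f\|_s<\infty$ for $s<1$. The Cantor set has measure zero, and $F$ takes dyadic rational values on its complement. Almost surely, $\sum_{x\in X}f_R(x)$ is therefore a dyadic rational.
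\end{proof}

For the sine-$\beta$ process with $\beta<2$ and $f\in H_1$, Bufetov and Gorbunov \cite{BG} recently proved the lower bound $c/(R\sqrt{\log R})$ on the distance to the limiting Gaussian. It comes from a correction to the variance that vanishes at $\beta=2$. For traces of Haar unitary matrices, Johansson \cite{Joh} proved superexponential convergence, and Courteaut, Johansson and Lambert \cite{CJL} obtained nearly matching upper and lower bounds for the first trace. Our division of the frequency range and the passage from $L_2$ to total variation follow these works. The first inequality of Proposition~\ref{prop:sing} is an analogue of their use of Hadamard's inequality. Bradinoff and Duits \cite{BD} separate the exact variance from the higher cumulants for symbols beyond $H_{1/2}$. In Proposition~\ref{prop:psi}, the duality argument is in the spirit of the lifting estimates of Bourgain, Brezis and Mironescu \cite{BBM}, and the level set argument goes back to Hal\'asz \cite{Hal}.

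\end{document}
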